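\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Paying Strategic Jurors along a Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Caragiannis and Schwartzbach showed that linear programming finds the cheapest payments under which, at some individually rational equilibrium, an expected $x$-fraction of $n$ strategic jurors votes for the ground truth. In their setting, $x>1/2$, payments may be negative, and each juror has effort function $f$ or $1-f$ for a common increasing and concave $f$. We give a short proof of their theorem by writing down an optimal solution. The task is feasible exactly when $n\geq 2$ and $x=f(\lambda)$ for some $\lambda$. The minimum cost is then $n\lambda$, and it is attained by a payment that is affine in the number of agreeing votes. Given $\lambda$ and $f'(\lambda)$, each payment takes a constant number of arithmetic operations to compute. Both the equilibrium and its optimality follow from one fact: a concave function lies below its tangent.
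\end{abstract}

\section{Introduction}
We revisit the problem of paying a jury to settle a binary dispute whose correct answer can never be checked. The problem arises in decentralized dispute resolution, where jurors have no stake in the verdict and studying the evidence is costly to them. In the model of Caragiannis and Schwartzbach~\cite{CS23}, a juror chooses how hard to work and whether to follow the signal that her work produces. She is then paid according to the fraction of the jury that voted as she did. The designer faces the following question.

\begin{quote}
\em Which payments sustain a prescribed share of correct votes at the lowest expected cost, without leaving any juror with an expected loss?
\end{quote}

\noindent The main theorem of \cite{CS23} (Theorem~7 there) answers it algorithmically for a jury in which all effort functions are $f$ or $1-f$. The proof goes through four lemmas. They characterize best responses, show that reversing all votes preserves equilibria, and establish that, under a condition on the payments, all equilibria are simple (all agents lean the same way) and then that they are symmetric. This reduces the question to a linear program with binomial coefficients, which is handed to a polynomial-time solver.

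\paragraph{Our contributions.}
We prove the same theorem, under the same assumptions, with none of these lemmas and no solver. Suppose that there are $n\geq 2$ jurors and that the target share is $x=f(\lambda)>1/2$; the other instances are infeasible. The tangent to $f$ at $\lambda$ bounds the effort of any juror from below by an affine function of her accuracy. Summing this bound over the jury shows that the cost is at least $n\lambda$. Paying exactly this bound in expectation makes effort $\lambda$ a best response, at cost $n\lambda$. As payments may be negative, this can be done with a fixed transfer and a bonus for each agreeing vote. There is thus no need to understand any equilibrium other than the one we construct.

The whole argument consists of Lemma~\ref{lem:opt} and Theorem~\ref{thm:main}. It yields the optimal cost and an optimal payment function in closed form, which \cite{CS23} does not provide. It also shows that the linear program of \cite{CS23} solves the task (Corollary~\ref{cor:lp}). We close with a separate short proof of a remark in \cite{CS23} on additional linear constraints.

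\paragraph{Related work.}
The model, the optimization task, and the linear program are due to Caragiannis and Schwartzbach~\cite{CS23}, and theirs is the only earlier proof of the theorem that we know. Recent papers on rewards for unverifiable binary votes treat different models, with voting weights that depend on effort~\cite{BS26} or with two strategies per agent~\cite{CG26}.

The ideas behind our proof are known from other settings. It is a classical principle of contract theory that a risk-neutral agent with unlimited liability can be motivated at no cost beyond her effort; see Harris and Raviv~\cite{HR79} and Shavell~\cite{S79}. Closest to our argument is that of Cai, Daskalakis, and Papadimitriou~\cite{CDP15}, for workers who supply unbiased real-valued estimates. They bound total payment from below by total effort, and they meet the bound by scaling and shifting a penalty for disagreeing with the other workers. We follow the same plan. Rewarding agreement with a random peer is known as output agreement; see von Ahn and Dabbish~\cite{AD04} and, for its use in eliciting effort, Liu and Chen~\cite{LC16}. Miller, Resnick, and Zeckhauser~\cite{MRZ05} also rescale peer-based payments to induce effort, and Jurca and Faltings~\cite{JF09} solve payment-minimizing linear programs for truthful reporting analytically. What we add is the observation that this approach solves the task of \cite{CS23} exactly, with one tangent inequality replacing the analysis of equilibria. Our proofs use no result from the papers above.

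\section{Modeling assumptions and notation}\label{sec:model}
We work in the scenario of \cite[Section~4]{CS23}. Each of $n$ agents votes either for the ground truth $T$ or for the other alternative $F$. Under a \emph{payment function} $p:[0,1]\to\R$, an agent receives $p(k/n)$ if $k$ agents, herself included, cast the vote that she casts.

Let $f:\R_{\geq 0}\to[0,1]$ be continuously differentiable, strictly increasing, and strictly concave, with $f(0)=1/2$. A \emph{strategy} is a pair $(t,\beta)$ with $t\geq 0$ and $\beta\in[0,1]$. The agent exerts effort $t$ and obtains a signal, which equals $T$ with probability $f(t)$ if she is \emph{well-informed} and with probability $1-f(t)$ if she is \emph{misinformed}. She votes for her signal with probability $\beta$ and against it otherwise. Different agents draw their signals and votes independently. The \emph{accuracy} $q$ of a strategy is the probability that it produces a $T$-vote. For either kind of agent, $q$ is a convex combination of $f(t)$ and $1-f(t)$, so the accuracies available at effort $t$ are exactly those with
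\begin{equation}\label{eq:range}
1-f(t)\leq q\leq f(t).
\end{equation}
The \emph{utility} of an agent is her expected payment minus her effort. A strategy profile is an \emph{equilibrium} if every agent's strategy maximizes her utility against the strategies of the others.

Fix $x\in(1/2,1)$. We say that $p$ \emph{implements $x$ at cost $C$} if it has an equilibrium in which all utilities are non-negative, the accuracies sum to $nx$, and the expected payments sum to $C$. The \emph{payment selection task} is to implement $x$ at minimum cost by a payment function such that
\begin{equation}\label{eq:simple}
D(m):=p\left(\frac{1+m}{n}\right)-p\left(\frac{n-m}{n}\right)
\quad\text{is non-decreasing on }\{0,\dots,n-1\}.
\end{equation}
The $n-1$ inequalities $D(m+1)-D(m)\geq 0$ are the ``conditions of Lemma~4'' that appear in the theorem of \cite{CS23}. Every non-decreasing $p$ satisfies them.

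In two cases, no payment function implements $x$. If $n=1$, the agent receives $p(1)$ whatever she does, so she exerts no effort and has accuracy $1/2$. If $x$ is not a value of $f$, then $f<x$ everywhere by continuity, and all accuracies are below $x$ by \eqref{eq:range}. From now on, we therefore assume that $n\geq 2$ and that $x$ is a value of $f$, and we write
\[
\lambda=f^{-1}(x)\qquad\text{and}\qquad s=f'(\lambda).
\]
Here $\lambda>0$ and, by concavity, $s\geq f(\lambda+1)-f(\lambda)>0$. We take these two numbers as given, as does \cite{CS23}, where they are coefficients of the linear program.

The \emph{target strategy} is $(\lambda,1)$ for a well-informed agent and $(\lambda,0)$ for a misinformed one. In both cases it has effort $\lambda$ and accuracy $x$.

\section{Equilibrium analysis}
One lemma contains all that we need to know about equilibria.

\begin{lemma}[optimality condition]\label{lem:opt}
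Define $L(q)=\lambda+(q-x)/s$.
\begin{itemize}
\item[(a)] No payment function implements $x$ at a cost below $n\lambda$.
\item[(b)] Suppose that, under $p$, an agent with any accuracy $q$ has expected payment $L(q)$ when all other agents use their target strategies. Then $p$ implements $x$ at cost $n\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Take any strategy, with effort $t$ and accuracy $q$. By \eqref{eq:range} and concavity, $q\leq f(t)\leq x+s(t-\lambda)$. That is,
\begin{equation}\label{eq:tangent}
t\geq L(q).
\end{equation}

(a) Let $t_i$ and $q_i$ be the efforts and accuracies in an equilibrium that implements $x$. Utilities are non-negative, so the cost is at least $\sum_i t_i\geq\sum_i L(q_i)=n\lambda$, where the equality uses $\sum_i q_i=nx$.

(b) Against target strategies, an agent has utility $L(q)-t$. This is at most $0$ by \eqref{eq:tangent}, and it equals $0$ for her own target strategy. So the target strategies form an equilibrium in which every agent has utility $0$, accuracy $x$, and expected payment $\lambda$.
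\end{proof}

\section{Selecting payments in closed form}
It remains to pay $L(q)$ in expectation without knowing which alternative is $T$. An agent with accuracy $q$ agrees with an agent with accuracy $x$ with probability
\begin{equation}\label{eq:agree}
qx+(1-q)(1-x)=x^2+(1-x)^2+(2x-1)(q-x).
\end{equation}
Like $L(q)$, this is affine and increasing in $q$. We only have to scale and shift it.

\begin{theorem}\label{thm:main}
Consider $n\geq 2$ agents, each with effort function $f$ or $1-f$ as in Section~\ref{sec:model}. Let $x=f(\lambda)\in(1/2,1)$ and $s=f'(\lambda)$. The affine payment function $p^*$ given by
\[
p^*\left(\frac{k}{n}\right)=\lambda+\frac{1}{(2x-1)s}\left(\frac{k-1}{n-1}-x^2-(1-x)^2\right)
\]
satisfies \eqref{eq:simple} and implements $x$ at cost $n\lambda$, which is the minimum over all payment functions. Hence, given $x$, $\lambda$, and $s$, the payment selection task is solved with $O(n)$ arithmetic operations.
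\end{theorem}

\begin{proof}
The function $p^*$ is increasing, so it satisfies \eqref{eq:simple}. Consider an agent with accuracy $q$, and let all other agents use their target strategies. The ratio $(k-1)/(n-1)$ in her payment is the fraction of the other agents who agree with her, so its expectation is \eqref{eq:agree}. Her expected payment is therefore $\lambda+(q-x)/s=L(q)$. By Lemma~\ref{lem:opt}, $p^*$ implements $x$ at cost $n\lambda$, and no payment function is cheaper. Each of the $n$ values $p^*(k/n)$ takes $O(1)$ operations.
\end{proof}

For example, with $f(t)=1-e^{-t}/2$ and $x=3/4$, we have $\lambda=\ln 2$ and $s=1/4$. An optimal payment function is then $p^*(k/n)=\ln 2-5+8(k-1)/(n-1)$. As in \cite{CS23}, the guarantee is that the desired equilibrium exists. It is not the only one, since zero effort by everyone is also an equilibrium.

\paragraph{The linear program.}
The theorem of \cite{CS23} names linear programming as its method. Theorem~\ref{thm:main} makes this unnecessary, but that part of the statement follows too. Let $M$ have distribution $\mathrm{Bin}(n-1,x)$ and define
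\[
A=\E\left[p\left(\frac{1+M}{n}\right)\right],\qquad
B=\E\left[p\left(\frac{n-M}{n}\right)\right],\qquad
P=xA+(1-x)B.
\]
These are linear in the $n$ variables $p(1/n),\dots,p(1)$. The program of \cite{CS23}, which has $n+1$ constraints, is
\begin{equation}\label{eq:lp}
\text{minimize } P\quad\text{subject to}\quad\eqref{eq:simple},\quad P\geq\lambda,\quad A-B=1/s.
\end{equation}

\begin{cor}\label{cor:lp}
Under the assumptions of Theorem~\ref{thm:main}, $p^*$ is an optimal solution of \eqref{eq:lp}, and every optimal solution of \eqref{eq:lp} solves the payment selection task.
\end{cor}

\begin{proof}
Against target strategies, an agent with accuracy $q$ has expected payment
\begin{equation}\label{eq:affine}
qA+(1-q)B=P+(q-x)(A-B).
\end{equation}
So the hypothesis of Lemma~\ref{lem:opt}(b) says exactly that $P=\lambda$ and $A-B=1/s$. As $p^*$ satisfies this hypothesis and \eqref{eq:simple}, it is feasible with value $\lambda$, and hence optimal. Every optimal solution then has $P=\lambda$ and $A-B=1/s$, and Lemma~\ref{lem:opt} applies to it.
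\end{proof}

This completes the proof of \cite[Theorem~7]{CS23}.

\paragraph{Additional constraints.}
A remark after that theorem notes that further linear constraints on the payments, such as non-negativity, may be added to the program. The cost $n\lambda$ may then be out of reach, so the remark needs the fact that \eqref{eq:lp} describes all the admissible payment functions. For completeness we prove this as well, using a shorter argument for the symmetry of equilibria \cite[Lemma~6]{CS23}. Nothing above depends on it.

\begin{prop}
Under the assumptions of Theorem~\ref{thm:main}, a payment function satisfying \eqref{eq:simple} implements $x$ at cost $C$ if and only if it is feasible for \eqref{eq:lp} and $C=nP$.
\end{prop}

\begin{proof}
Let $p$ be feasible. By \eqref{eq:affine} and \eqref{eq:tangent}, utility against target strategies is at most $P-\lambda$, with equality for the target strategy. Since $P\geq\lambda$, the target strategies implement $x$ at cost $nP$.

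Conversely, take an equilibrium that implements $x$, with efforts $t_i$ and accuracies $q_i$. Let $m_i$ count the $T$-votes of the agents other than $i$, and let $Q_i=\E[D(m_i)]$. Up to a term that she does not control, agent $i$ gets utility $qQ_i-t$ from effort $t$ and accuracy $q$.

Suppose that $q_i>q_j$. Then $m_j$ stochastically dominates $m_i$, so $Q_j\geq Q_i$ by \eqref{eq:simple}. Let $\bar q=(q_i+q_j)/2$ and $\bar t=(t_i+t_j)/2$. From \eqref{eq:range} we get $1-f(\bar t)<\bar q<f(\bar t)$, by strict concavity if $t_i\neq t_j$, and because $q_j<\bar q<q_i$ if $t_i=t_j$. In particular $\bar t>0$, and by continuity accuracy $\bar q$ is available at some effort $t'<\bar t$. The gains of $i$ and of $j$ from unilaterally moving to effort $t'$ and accuracy $\bar q$ sum to
\[
\tfrac12(q_i-q_j)(Q_j-Q_i)+2(\bar t-t')>0,
\]
which is impossible at equilibrium.

So all accuracies equal $x$, and every agent uses the least effort that gives this accuracy, namely $\lambda$. Thus $C=nP$, and non-negative utility gives $P\geq\lambda$. Finally, $t\mapsto f(t)(A-B)-t$ is maximized at the interior point $t=\lambda$, so $s(A-B)=1$.
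\end{proof}

\end{document}
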